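\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mk}{\textrm{---}}

\begin{document}

\title{Two-way Communication with Destructive Data Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bidirectional link is considered in which Node 2 acquires data through measurements that must be configured correctly at the first attempt. The admissible settings depend on a source known to Node 1 and on an independent state known to Node 2, and the outcome does not depend on which admissible setting is used. Node 2 may measure in any adaptive order, and the probability that any setting is wrong must vanish. For memoryless models with finite alphabets, two regions are characterized in single-letter form: the rate-distortion region with one round of communication, and the rate region for lossless recovery of the source at Node 2 with any number of rounds. The converses replace an arbitrary decoder by a canonical one that cannot use the states to plan ahead. Examples show that, unlike in Slepian--Wolf coding, interaction can reduce the total rate of lossless coding by an unbounded factor, and that feedback can multiply the capacity of a memoryless storage channel with such measurements by an arbitrarily large factor. A gain from interaction is shown to persist when a small fraction of wrong settings is tolerated and the number of passes over the data is bounded.
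\end{abstract}

\section{Introduction}

Many measurements can be made only once. A sample is consumed by the assay, a memory cell is erased by the read, or a record is locked after a wrong credential. The instrument must then be set correctly beforehand, and the knowledge needed to set it may be divided between two parties. Suppose that Node 2 operates the instrument and knows its local state $S$, while a remote Node 1 knows a source $X$. A setting that is admissible for $(X,S)$ yields an observation $Y$. Any other setting ruins the measurement.

Node 2 can learn the settings in three ways: \emph{i}) \emph{Control}: Node 1 describes its source well enough for every possible state; \emph{ii}) \emph{Query}: Node 2 first reports on its state, so that Node 1 can say less; \emph{iii}) \emph{Reuse}: Node 2 combines the data already acquired with a coded message in order to set the remaining measurements.

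The third mechanism makes the problem difficult. Node 2 knows all its states in advance and chooses the order of its measurements. By picking what to read first, it can influence which feature of a later sample the code discloses. The reading order thus resembles a backward link that costs nothing, and it breaks the Markov chains on which the usual converses rest. This paper determines how much the reading order is worth, and how much a true backward link adds to it.

\subsection{Related Work}

Permuter and Weissman \cite{PW} introduced source coding in which the decoder's actions govern its side information. Ahmadi and Simeone \cite{AS}, whose work is our starting point, solved the two-way version with one round, identified control as a function of the forward link, and raised the question of further rounds. In these models the decoder has no data of its own before it acts and treats the samples in a fixed order. Adapting the actions to earlier observations is then useless \cite{AS,CM}. Several decoders are studied in \cite{CAW}, and in-block memory with causal reconstruction in \cite{Sim}.

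Without actions, the two-way rate-distortion region is due to Kaspi \cite{Kaspi}. Interaction helps in computing a function \cite{OR,MI}, but not in recovering a whole source with vanishing error probability \cite{SW,EK}. Likewise, feedback does not increase the capacity of a discrete memoryless channel \cite{Shannon}. It can help in both problems if the error probability must be exactly zero \cite{Shannon,BE}, which is not required here. For $Y=X$, our model is a form of source coding with feedforward \cite{WM,VP} in which the decoder has a private state and selects the order.

Three earlier ideas are used below. Decoding one layer of a code before completing the measurements appears in \cite{PW} and, for quantum receivers, in \cite{Shor}. The auxiliary variable for the distortion constraints is that of \cite{Kaspi}. The key step of the converse is inspired by the fact that the outcome of iterative erasure decoding does not depend on its schedule \cite{Di}.

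\subsection{Contributions and Organization of the Paper}

Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:region} gives the rate-distortion region for one round and the lossless rate region for any number of rounds, both for arbitrary adaptive reading orders. Sec.~\ref{sec:ex} evaluates them in closed form for examples in which free ordering, interaction and feedback each yield an unbounded gain. These results assume that $S$ is independent of $X$, that all admissible settings give the same outcome, and that with high probability no setting is wrong. Sec.~\ref{sec:wrong} relaxes the last assumption for one example and a limited number of passes.

\emph{Notation}: We write $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$, and $X\mk Y\mk Z$ denotes a Markov chain. Logarithms are binary, $h(\cdot)$ is the binary entropy and $d(\cdot\|\cdot)$ is the binary relative entropy.

\section{System Model}\label{sec:model}

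All alphabets are finite. The triples $(X_i,S_i,Y_i)$, $i=1,\dots,n$, are i.i.d.\ with pmf $p(x)p(s)p(y|x,s)$, where $p_{\min}=\min_s p(s)>0$. For every $(x,s)$, a nonempty set $\mathcal G(x,s)\subseteq\mathcal A$ of \emph{admissible settings} is given. Node 1 knows $X^n$ and Node 2 knows $S^n$.

Node 2 \emph{reads} record $i$ by choosing a setting $A_i$, after which it obtains $Y_i$. The setting is \emph{wrong} if $A_i\notin\mathcal G(X_i,S_i)$. One wrong setting will count as a failure of the whole code, so we may assume for convenience that $Y_i$ is delivered in any case.

\begin{defn}
An $(n,R_1,R_2,\epsilon)$ code consists of finitely many rounds. In each round, Node 1 sends a message, Node 2 reads any number of records, and Node 2 sends a message. Every message, index and setting is a function of all that the acting node has seen so far. Each record is read exactly once. The message alphabets are fixed in advance, and the messages of Node $j$ amount to at most $nR_j$ bits. The probability that some setting is wrong is at most $\epsilon$.
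\end{defn}

\begin{defn}
Let $d_j(x,s,y,\hat x_j)$, $j=1,2$, be bounded distortion metrics. A tuple $(R_1,R_2,D_1,D_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, there is a one-round $(n,R_1,R_2,\epsilon)$ code after which Node $j$ outputs $\hat X_j^n$ with
\[
\frac1n\sum_{i=1}^n\E[d_j(X_i,S_i,Y_i,\hat X_{ji})]\le D_j+\epsilon,\qquad j=1,2.
\]
The \emph{rate-distortion region} $\mathcal R$ is the closure of the set of achievable tuples.
\end{defn}

\begin{defn}
The \emph{lossless rate region} $\mathcal R_\infty$ is the closure of the set of pairs $(R_1,R_2)$ such that, for every $\epsilon>0$ and all large $n$, some $(n,R_1,R_2,\epsilon)$ code lets Node 2 recover $X^n$ with error probability at most $\epsilon$. The number of rounds may depend on $n$.
\end{defn}

\begin{rem}
Compared with \cite{AS}, Node 2 has a private state and a free reading order, and the average cost is replaced by a constraint on every action. On the other hand, an admissible action does not alter the law of $Y$.
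\end{rem}

\section{Rate-Distortion Region}\label{sec:region}

Both characterizations are expressed through a conversation about a single record.

\begin{defn}
A \emph{protocol} is a sequence of finite random variables $V_1,U_1,\dots,V_K,U_K$, with transcripts $\Pi_k=(V^k,U^k)$ and joint pmf
\begin{equation}\label{eq:pmf}
p(x)p(s)p(y|x,s)\prod_{k=1}^K p(v_k|s,\pi_{k-1})\,p(u_k|x,\pi_{k-1},v_k).
\end{equation}
It is \emph{one-way} if the $V_k$ are constant. A transcript $\pi_k$ \emph{clears} a state $s$ if some setting belongs to $\mathcal G(x,s)$ for all $x$ with $p(x|\pi_k)>0$. Let $\tau$ be the first $k\ge0$ for which $\Pi_k$ clears $S$. The protocol is \emph{complete} if $\tau\le K$ almost surely, and its \emph{gain} is then
\[
G=I(X;Y|S,\Pi_\tau).
\]
\end{defn}

Note that $X$ and $S$ are independent given $\Pi_k$, and that a cleared state remains cleared.

\begin{prop}\label{p1}
For the model of Sec.~\ref{sec:model}, the region $\mathcal R$ is the closure of the set of tuples that satisfy
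\begin{subequations}\label{eq:p1}
\begin{align}
R_1&\ge I(X;U^\tau|S)+I(X;U^K|U^\tau,S,Y),\label{eq:R1}\\
R_2&\ge I(S,Y;V|X,U^K),\label{eq:R2}\\
D_1&\ge\E[d_1(X,S,Y,f_1(X,U^K,V))],\\
D_2&\ge\E[d_2(X,S,Y,f_2(S,Y,U^K))]
\end{align}
\end{subequations}
for some complete one-way protocol $U^K$, some pmf $p(v|s,y,u^K)$ and some functions $f_1,f_2$. One may take $K=|\mathcal S|+1$, $|\mathcal U_k|\le|\mathcal X|+4$ and $|\mathcal V|\le|\mathcal S||\mathcal Y|+2$.
\end{prop}

\begin{rem}
If every setting is admissible, then $\tau=0$ and (\ref{eq:p1}) is Kaspi's region \cite{Kaspi}. In general, (\ref{eq:R1}) has the form of the forward rate $I(X;A)+I(X;U|A,Y)$ of \cite{PW,AS}, with the action replaced by a stream of descriptions that is stopped at a time unknown to Node 1. Thus the reading order lets Node 2 choose \emph{when} to act on each record. Choosing \emph{what} it learns about the record beforehand brings no further benefit.
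\end{rem}

The converse is proved in Appendix A. For achievability, Node 1 describes $U_1,U_2,\dots$ in successive layers. After each layer, Node 2 reads the records whose states have just been cleared, and it uses the outcomes as side information for the next layer. Each layer is a Wyner--Ziv code \cite{WZ} in the following standard form.

\begin{lem}\label{l:wz}
Let $U\mk L\mk Z$, let $T$ be a function of $Z$, and let $R>I(U;L|T)$. There are random codes of rate $R$ with the following property. Suppose that the encoder holds $l^n$, the decoder holds $t^n$, and the joint type of $(l^n,z^n)$ tends to $p(l,z)$. Then, with probability tending to one, both obtain the same sequence $u^n$, it satisfies $p(u_i|l_i)>0$ for all $i$, and the joint type of $(l^n,z^n,u^n)$ tends to $p(l,z,u)$.
\end{lem}

\begin{proof}
For a small $\xi>0$, draw $2^{n(I(U;L)+\xi)}$ codewords i.i.d.\ from $p(u)$ and assign them at random to $2^{nR}$ bins. Given $l^n$, fix a conditional type that approximates $p(u|l)$ and vanishes where $p(u|l)$ does. With high probability some codeword has this conditional type. The encoder selects one such codeword at random and sends its bin. The selected codeword is uniform on the conditional type class, so its joint type with $(l^n,z^n)$ concentrates at $p(l,z)p(u|l)$. The expected number of other codewords in the bin that are jointly typical with $t^n$ is at most $2^{n(I(U;L)-I(U;T)+2\xi-R)}$, which vanishes.
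\end{proof}

We analyze the scheme for any complete protocol, since this is needed below. Let $T_k$ consist of $(S,\Pi_k)$, together with $Y$ if $\tau\le k$. Node 2 begins by reading the records with $\tau=0$. At stage $k$, it conveys $V_k$ by Lemma~\ref{l:wz} at rate $I(S;V_k|\Pi_{k-1})$, and Node 1 conveys $U_k$ at rate $I(X;U_k|T_{k-1},V_k)$. In each application, $Z$ comprises $(X,S,Y)$ and all earlier layers. Node 2 then reads the records with $\tau=k$, using the settings that clear their states.

If all layers succeed, the source symbol and transcript of every record have positive joint probability under (\ref{eq:pmf}). Hence no setting is wrong. The backward rates add up to $I(S;\Pi_K)$. By the chain rule for $I(X;T_K)$, the forward rates add up to
\begin{equation}\label{eq:sum}
\sum_{k=1}^K I(X;U_k|T_{k-1},V_k)=I(X;S,Y,\Pi_K)-G.
\end{equation}
For a one-way protocol, all layers can be sent in one message, and (\ref{eq:sum}) equals the right-hand side of (\ref{eq:R1}). A last use of Lemma~\ref{l:wz} conveys $V$ at rate (\ref{eq:R2}). The distortions follow from the convergence of the joint type. Fixing a good realization of the random codes completes the achievability proof.

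\subsection{Lossless Rate Region with Any Number of Rounds}

With several rounds, the backward link can take part in the control of the measurements.

\begin{prop}\label{p2}
For the model of Sec.~\ref{sec:model}, the region $\mathcal R_\infty$ is the closure of the set of pairs that satisfy
\begin{equation}\label{eq:p2}
R_1\ge H(X)-I(X;Y|S,\Pi_\tau),\qquad R_2\ge I(S;\Pi_K)
\end{equation}
for some $K$ and some complete protocol.
\end{prop}

Achievability follows from (\ref{eq:sum}) by appending a layer equal to $X$. The converse is proved in Appendix A. As usual with unlimited interaction \cite{MI}, no bound on $K$ is asserted.

\section{Examples}\label{sec:ex}

Throughout this section $Y=X$, so that Node 2 always ends up with the whole source. The converse statements are proved in Appendix B.

\subsection{Testing for a Match}

Let $X$ and $S$ be uniform on $\{1,\dots,N\}$, and let the only admissible setting be $1_{\{x=s\}}$. The least forward rate is
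\begin{equation}\label{eq:eq}
R_1=\begin{cases}
\log N,&\text{one round, records read in the order }1,\dots,n,\\
\log N-\frac1N\log\big((N-1)!\big),&\text{one round, free order},\\
h(1/N),&\text{any number of rounds, free order}.
\end{cases}
\end{equation}
As $N\to\infty$, these rates tend to $\infty$, $\log e$ and $0$, respectively. The second is attained by letting $U_1,\dots,U_{N-1}$ list the values other than $X$ in a uniformly random order. The third is attained by $V_1=S$ and $U_1=1_{\{X=S\}}$. Already for $N=3$ the three rates are distinct, being about $1.585$, $1.252$ and $0.918$.

\subsection{Challenge and Response}\label{sec:poly}

Let $X$ be a uniformly random polynomial of degree less than $k$ over $\mathbb F_q$. Let $S$ be uniform on $m$ points $s_1,\dots,s_m\in\mathbb F_q$, where $2\le k\le m\le q$, and let the only admissible setting be the value $x(s)$. With one round, the least forward rate is
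\begin{equation}\label{eq:poly}
R_1=\Big(k-\frac{k(k-1)}{2m}\Big)\log q,
\end{equation}
which is attained by $U_j=X(s_j)$. If Node 2 may speak first, it sends $S$ and receives $X(S)$, so that $(R_1,R_2)=(\log q,\log m)$. For $m=q$, the total rate is then $2\log q$, whereas (\ref{eq:poly}) is at least $\frac{k+1}2\log q$. Interaction therefore reduces the total rate of lossless coding by an unbounded factor.

For $k=2$, the entire region $\mathcal R_\infty$ consists of the pairs that satisfy
\begin{equation}\label{eq:trade}
R_1\ge(2-g)\log q,\qquad R_2\ge d(g\|1/m)
\end{equation}
for some $g\in[1/m,1]$. To attain it, let $V_1$ equal $S$ with probability $g$ and be uniform on the other states otherwise, and set $U_1=X(V_1)$ and $U_2=X$.

\subsection{A Storage Channel}

Keep $k=2$, remove both links, and let Node 1 choose $X^n$ as a function of a uniform message. Node 2 reads any records it likes, in any order. An error occurs if a setting is wrong or the message is decoded incorrectly, and its probability must vanish. With \emph{feedback}, $X_i$ may also depend on the past states $S^{i-1}$. The capacities without and with feedback are
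\begin{equation}\label{eq:cap}
C=\frac{\log q}{m},\qquad C_{\rm fb}=\log q.
\end{equation}
Hence feedback multiplies the capacity by $m$, although the states are i.i.d.

Without feedback, Node 1 writes polynomials of the form $c_i(z-s_1)$, and Node 2 reads the records with $S_i=s_1$ using the setting $0$. This gives a $q$-ary erasure channel with capacity $(\log q)/m$. With feedback, one coefficient of $X_{i+1}$ is a fresh message symbol and the other is the setting $X_i(S_i)$ of the preceding record. The last setting $c$ is written $r$ times as $c(z-s_1)$. Except with probability $(1-1/m)^r$, one of these copies has state $s_1$, and Node 2 can then read the chain backwards. Taking $r=\lceil\sqrt n\rceil$ gives the rate $\log q$.

\section{When Some Settings May Be Wrong}\label{sec:wrong}

We now replace the constraint on every action by an average constraint, as in \cite{PW,AS}. A wrong setting has unit cost and still delivers $Y_i$. A code has \emph{$P$ passes} if its sequence of read indices is always a concatenation of at most $P$ increasing sequences. The fixed order of \cite{AS} corresponds to $P=1$.

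\begin{prop}\label{p3}
In the example of Sec.~\ref{sec:poly} with $k=2$, consider a one-round code with $P$ passes whose expected number of wrong settings is at most $n\Gamma$, where $0<\Gamma\le1/16$. Let $\eta=\sqrt\Gamma$. Then, for some $g\in[0,1]$,
\[
R_1\ge(2-g)\log q-h(2\eta)-6\eta\log q,\qquad d(g\|1/m)\le\eta\log\frac{eP}{\eta}.
\]
\end{prop}

The proof is in Appendix C. For every fixed $P$, the bound tends to (\ref{eq:poly}) as $\Gamma\to0$. The interactive scheme needs only $R_1=\log q$, with one pass and no wrong setting. Its advantage therefore persists for all sufficiently small positive budgets, where the threshold depends on $P$.

\section{Concluding Remarks}

When measurements must be set correctly, the data already acquired can replace part of the control information. We have determined this part exactly, and have shown that it can be far smaller than what a backward link provides. The proofs use the independence of $S$ and $X$ and the fact that all admissible settings give the same outcome, and we make no claim without these assumptions. The bound of Proposition~\ref{p3} weakens as $P$ grows. We have not settled whether Propositions~\ref{p1} and~\ref{p2} remain valid if only the \emph{fraction} of wrong settings must vanish and the number of passes is unlimited.

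\section*{Appendix A: Converse Proofs for Propositions \ref{p1} and \ref{p2}}

Fix an $(n,R_1,R_2,\epsilon)$ code with $0<\epsilon\le1/4$, and put
\[
\eta=\sqrt\epsilon,\qquad \delta=|\mathcal S|\big(h(\eta)+\eta\log|\mathcal X|\big).
\]
Let $\iota(\mu,s)$ be the mutual information of the channel $p(y|x,s)$ with input pmf $\mu$. It is concave in $\mu$.

\subsection*{1) The canonical reader}

The canonical reader builds a transcript $F$ one symbol at a time. It learns a state $S_i$ by asking questions of the form ``is $S_i=s$?''. A pair $(i,s)$ is \emph{ready} if record $i$ is unopened, this question has not been asked, and some setting $a$ satisfies
\begin{equation}\label{eq:ready}
\Pr[a\in\mathcal G(X_i,s)\mid\text{transcript so far}]\ge1-\eta .
\end{equation}
In each round, the reader proceeds as follows.
\begin{enumerate}
\item It appends the message of Node 1, computed from $X^n$ and the earlier messages in the transcript.
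\item While a ready pair exists, it takes the first one, $(i,s)$, and appends the answer to ``is $S_i=s$?''. If the answer is yes, it opens record $i$ and appends $Y_i$.
\item It simulates this round of Node 2, using $S^n$, the messages and the opened records, and appends the resulting message. If the simulation requests an unopened record, the reader \emph{derails}, and uses fixed default backward messages from then on.
\end{enumerate}
Call the forward messages and the observations $Y_i$ \emph{$X$-symbols}, and the answers and the backward messages \emph{$S$-symbols}. The kind of the next symbol is determined by the transcript so far. Let $\mu_i$ be the posterior pmf of $X_i$ just before $Y_i$ is appended, and define
\[
G_i=\E\big[1_{\{i\text{ is opened}\}}\,\iota(\mu_i,S_i)\big].
\]

\begin{lem}\label{l:can}
The following hold for any law of $X^n$ that is independent of $S^n$.
\begin{enumerate}
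\item[(a)] Given any prefix of $F$, the sequences $X^n$ and $S^n$ are independent.
\item[(b)] The reader derails with probability at most $\eta$. If it does not derail, it opens every record and its messages are those of the code.
\item[(c)] $I(X^n;F)\le nR_1+\sum_iG_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $(X^n,S^n)$ and the past transcript, the law of an $X$-symbol does not depend on $S^n$. For $Y_i$, this is because $S_i$ is already in the transcript and $Y_i$ has not been used before. An $S$-symbol is a function of $S^n$ and the past transcript. Each symbol therefore multiplies the posterior of $(x^n,s^n)$ by a function of $x^n$ alone or of $s^n$ alone. This proves (a).

Suppose that the reader derails because Node 2 requests record $i$ with setting $a$. This event, $i$ and $a$ are determined by $S^n$ and the current transcript. Since $i$ is unopened, the question $(i,S_i)$ has not been asked. Since step 2 has ended, the pair $(i,S_i)$ is not ready. By (a), the setting $a$ is then wrong with conditional probability greater than $\eta$, given $S^n$ and the transcript. Up to and including this request, the simulation coincides with the actual run of the code. Hence $\eta\Pr[\text{derail}]\le\epsilon=\eta^2$. The rest of (b) holds because Node 2 reads every record.

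For (c), apply the chain rule along the transcript. By (a), the $S$-symbols contribute nothing. The forward messages contribute at most $nR_1$, and $Y_i$ contributes $G_i$.
\end{proof}

Condition (\ref{eq:ready}) is an approximate form of clearing. The next lemma makes it exact.

\begin{lem}\label{l:round}
Consider a protocol, not necessarily complete, with a rule that \emph{proposes} pairs $(s,a)$ on the basis of the transcript so far. Suppose that each $s$ is proposed at most once, and that each proposal satisfies $\Pr[a\in\mathcal G(X,s)\mid\text{transcript so far}]\ge1-\eta$. Let
\[
\tilde G=\E\big[1_{\{S\text{ is proposed}\}}\,\iota(\mu,S)\big],
\]
where $\mu$ is the posterior of $X$ when $S$ is proposed. Let $\beta$ be the probability that some state is never proposed.

Then Node 1 can insert announcements, each a function of $X$ and the transcript so far, such that the new protocol is complete, has gain at least $\tilde G-\delta$, and has the same value of $I(S;\Pi_K)$. Given the original transcript, the announcements have entropy at most $\delta+\beta\log|\mathcal X|$.
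\end{lem}

\begin{proof}
After a proposal $(s,a)$, Node 1 announces $B_s=\mathrm{ok}$ if $a\in\mathcal G(X,s)$, and $B_s=X$ otherwise. Either announcement clears $s$. At the end, Node 1 announces $X$ if some state was never proposed. The original messages keep their conditional laws. The new protocol is complete, and $I(S;\Pi_K)$ is unchanged because $X$ and $S$ are independent given the original transcript.

Set $B_s=\mathrm{ok}$ if $s$ is never proposed. Then $\Pr[B_s\ne\mathrm{ok}]\le\eta$, so $\sum_sH(B_s)\le\delta$. This gives the entropy bound. It also shows that including the announcements up to $B_S$ in the conditioning lowers the conditional mutual information $\tilde G$ by at most $\delta$. Finally, $S$ is cleared no later than $B_S$ is announced. Given $S$, the posterior of $X$ is a martingale, and $\iota(\cdot,S)$ is concave and nonnegative. Stopping at the earlier time $\tau$ therefore cannot lower the expected value of $\iota$.
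\end{proof}

\subsection*{2) Converse for Proposition \ref{p1}}

Let $M_1,M_2$ be the two messages, omit $M_2$ from $F$, and write $Z_i=(S_i,Y_i)$. The transcript determines whether all records are opened, and in that case it determines $(M_1,Z^n)$. By Lemma~\ref{l:can},
\begin{equation}\label{eq:a1}
I(X^n;M_1,Z^n)\le nR_1+\sum_iG_i+n\eta\log|\mathcal X|.
\end{equation}

Following \cite{Kaspi}, let $W_i=(M_1,X_{i+1}^n,Z^{i-1})$. Since $Z^n$ is the output of a memoryless channel with input $X^n$,
\begin{equation}\label{eq:mk}
(W_i,X^{i-1})\mk X_i\mk Z_i,\qquad Z_{i+1}^n\mk W_i\mk(X^i,Z_i).
\end{equation}
The message $M_2$ is a function of $(W_i,Z_i^n)$, so (\ref{eq:mk}) also gives $M_2\mk(W_i,Z_i)\mk X_i$ and $X^{i-1}\mk(X_i,W_i)\mk(Z_i,M_2)$. The chain rule then yields
\begin{align}
I(X^n;M_1,Z^n)&=\sum_iI(X_i;W_i,Z_i),\label{eq:a2}\\
nR_2\ge I(Z^n;M_2|X^n)&=\sum_iI(Z_i;M_2|X_i,W_i).\label{eq:a3}
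\end{align}
The estimate $\hat X_{1i}$ is a function of $(X_i,W_i,M_2)$ and $X^{i-1}$, and $\hat X_{2i}$ is a function of $(Z_i,W_i)$ and $Z_{i+1}^n$. By the Markov chains above, the last argument acts in each case as private randomization. It can be removed without increasing the distortion.

We next extract a protocol. Let $J_i$ be the transcript obtained when every question about record $i$ is answered ``no'', stopped if all states have been asked for this record. It is a function of $(M_1,Z^{i-1},Z_{i+1}^n)$. Hence $J_i\mk X_i\mk Z_i$, and its symbols form a one-way protocol for record $i$. It agrees with $F$ until the question $(i,S_i)$ is asked.

A prefix $f$ in which $i$ is unopened occurs in $F$ exactly when it occurs in $J_i$ and $S_i$ is not among the states asked in $f$ for record $i$. Since $S_i$ is independent of $(X_i,J_i)$, the posterior of $X_i$ given $f$ is the same in both transcripts. The questions about record $i$, with their settings from (\ref{eq:ready}), are thus proposals as in Lemma~\ref{l:round}, and $\tilde G=G_i$. Moreover, $p_{\min}\beta\le\Pr[i\text{ is unopened}]\le\eta$.

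Now draw a fresh copy of $Z_{i+1}^n$ given $X_{i+1}^n$, and let $J_i'$ be $J_i$ computed from this copy. Then $(X_i,Z_i,J_i')$ has the law of $(X_i,Z_i,J_i)$, and $J_i'$ is independent of $(X^n,Z^n)$ given $W_i$. Apply Lemma~\ref{l:round} to the protocol that sends $J_i'$ and then $W_i$. We obtain a complete one-way protocol $U^K$ with gain at least $G_i-\delta$ and
\[
I(X_i;Z_i,U^K)\le I(X_i;W_i,Z_i)+\delta+\frac{\eta}{p_{\min}}\log|\mathcal X|.
\]
Set $V=M_2$. The announcements are functions of $(X_i,J_i')$, so
\[
V\mk(Z_i,U^K)\mk X_i,\qquad I(Z_i;V|X_i,U^K)=I(Z_i;M_2|X_i,W_i).
\]

Finally, let the protocol begin with a uniform index $i$, independent of $X$. By (\ref{eq:a1}) and (\ref{eq:a2}), the resulting protocol satisfies
\[
R_1\ge I(X;S,Y,U^K)-G-2\delta-\eta\,(1+1/p_{\min})\log|\mathcal X|.
\]
The first two terms equal the right-hand side of (\ref{eq:R1}). Inequality (\ref{eq:R2}) follows from (\ref{eq:a3}), and the distortions are at most $D_j+\epsilon$. Letting $\epsilon\to0$ proves the converse.

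For the cardinality bounds, let $\kappa_j$ be the first time at which at least $j$ states are cleared. Replacing the protocol by $U^{\kappa_1},\dots,U^{\kappa_{|\mathcal S|}},U^K$ changes none of the quantities in (\ref{eq:p1}). Next, fix a transcript $u^{k-1}$ and the conditional law of all variables given each continuation $u^k$. The posterior of $X$ and the contributions to the four quantities in (\ref{eq:p1}) are affine in $p(u_k|u^{k-1})$. For (\ref{eq:R1}), this is seen by writing it as $H(X)-H(X|S,Y,U^K)-G$. By Carath\'eodory's theorem, these $|\mathcal X|+3$ numbers can be preserved with $|\mathcal X|+4$ continuations. Do this for $k=1,\dots,K$. For each $u^K$, the same argument preserves $p(s,y|u^K)$, $H(S,Y|X,V,U^K=u^K)$ and the first distortion with $|\mathcal S||\mathcal Y|+2$ values of $V$.

\subsection*{3) Converse for Proposition \ref{p2}}

If the reader does not derail, $F$ determines the estimate of Node 2. Lemma~\ref{l:can} and Fano's inequality give
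\begin{equation}\label{eq:b1}
nH(X)\le nR_1+\sum_iG_i+1+n(\epsilon+\eta)\log|\mathcal X|.
\end{equation}

For each $i$, we define a protocol on inputs $(x,s)$ that generates a transcript in which record $i$ stays unopened. Let $f$ be the current prefix and $E$ the next symbol. All conditional laws below are those of the canonical reader.
\begin{itemize}
\item If $E$ is an $X$-symbol, Node 1 draws it from $\Pr[E=\cdot\,|f,X_i=x]$.
\item If $E$ answers a question about record $i$, the corresponding state and setting are proposed and ``no'' is appended. If ``no'' has probability zero given $f$, the protocol stops after the proposal.
\item If $E$ is any other $S$-symbol, Node 2 draws it from $\Pr[E=\cdot\,|f,S_i=s]$ if $s$ has not yet been proposed, and from $\Pr[E=\cdot\,|f]$ otherwise.
\end{itemize}
After padding with empty messages, this is a protocol of the form (\ref{eq:pmf}). By Lemma~\ref{l:can}(a), its transcript up to the proposal of $s$ has the same law as the corresponding part of $F$ given $(X_i,S_i)=(x,s)$. The posterior of $X$ given $f$ is also that of $X_i$, because both are proportional to $p(x)$ times the same likelihoods of the $X$-symbols. Thus Lemma~\ref{l:round} applies with $\tilde G=G_i$.

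Let $C_i$ be the value of $I(S;\Pi_K)$ for this protocol. Only steps of the third kind contribute to it. The probability of reaching $f$ with $S$ not yet proposed is $\Pr[f]$, and on that event $S$ has the law of $S_i$ given $f$. Whether or not $S$ has been proposed, the next symbol has the average law $\Pr[E=\cdot\,|f]$. Therefore
\[
C_i=\sum_f\Pr[f]\,I(S_i;E|f),
\]
where the sum is over the prefixes with $i$ unopened that are followed by a step of the third kind.

Let $Q_i$ be the sum of $\Pr[f]H(E|f)$ over the prefixes that are followed by an answer about record $i$. Such an answer is a function of $(f,S_i)$, so the chain rule gives $I(S_i;F)\ge C_i+Q_i$. The $X$-symbols carry no information about $S^n$, so $I(S^n;F)\le nR_2+\sum_iQ_i$. Since the $S_i$ are independent, $\sum_iI(S_i;F)\le I(S^n;F)$. The terms $Q_i$ cancel, and
\begin{equation}\label{eq:b2}
\sum_iC_i\le nR_2 .
\end{equation}
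Apply Lemma~\ref{l:round} to each of the $n$ protocols and select one by a uniform index. By (\ref{eq:b1}) and (\ref{eq:b2}), the resulting complete protocol satisfies (\ref{eq:p2}) up to terms that vanish as $n\to\infty$ and $\epsilon\to0$.

\section*{Appendix B: Proofs for the Examples in Sec.~\ref{sec:ex}}

For $Y=X$, the bound (\ref{eq:R1}) reads $R_1\ge H(X)-G$, where $G=H(X|S,U^\tau)$. Rank the states by the time at which they are cleared, breaking ties in a fixed way. In a one-way protocol, $S$ is independent of the transcript, so its rank is uniform. If the posterior of $X$ has at most $N_j$ points in its support whenever at least $j$ states are cleared, then, for any pmf of $X$,
\begin{equation}\label{eq:rank}
G\le\frac1{|\mathcal S|}\sum_{j=1}^{|\mathcal S|}\log N_j .
\end{equation}

1) \emph{Proof of (\ref{eq:eq})}: A state is cleared only if it lies outside the support or the support is a single point. Hence $N_j=\max(N-j,1)$, and (\ref{eq:rank}) gives the second line. For the third, $(S,\Pi_\tau)$ determines $1_{\{X=S\}}$, so (\ref{eq:p2}) gives $R_1\ge I(X;\Pi_\tau|S)\ge h(1/N)$. For the first, $A_i$ is a function of $(M_1,X^{i-1},S^n)$. Evaluating it at all $N$ values of $S_i$ identifies $X_i$ with error probability at most $N\epsilon$. Since $S^n$ is independent of $(M_1,X^n)$, Fano's inequality shows that $H(X_i|M_1,X^{i-1})\to0$ uniformly in $i$ as $\epsilon\to0$. Thus $R_1\ge\log N$.

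2) \emph{Proof of (\ref{eq:poly}) and (\ref{eq:trade})}: A state $s$ is cleared exactly when $X(s)$ is determined. Hence $N_j=q^{\max(k-j,0)}$, and (\ref{eq:rank}) gives (\ref{eq:poly}). For $k=2$ and any complete protocol, let $\hat S$ be the state of rank one and let $g=\Pr[\hat S=S]$. Two cleared states determine $X$, so $G\le g\log q$. Data processing gives $I(S;\Pi_K)\ge I(S;\hat S)\ge d(g\|1/m)$. If $g<1/m$, replace it by $1/m$. This proves (\ref{eq:trade}).

3) \emph{Proof of (\ref{eq:cap})}: Consider a code without feedback, of rate $R$ and error probability at most $\epsilon$. After decoding, Node 2 can read the remaining records with settings computed from the decoded codeword, and this creates no new error event. Lemma~\ref{l:can} with $R_1=0$ and Fano's inequality give $(1-\epsilon-\eta)nR\le1+\sum_iG_i$. The construction of $J_i$ in Appendix A does not require $X^n$ to be i.i.d. Lemma~\ref{l:round} and (\ref{eq:rank}) therefore give $G_i\le(\log q)/m+\delta$, so $C\le(\log q)/m$.

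With feedback, fix $S^n$. Each admissible read has at most $q$ possible outcomes, so at most $q^n$ messages can be decoded without error. Hence $C_{\rm fb}\le\log q$.

\section*{Appendix C: Proof of Proposition \ref{p3}}

Run steps 1 and 2 of the canonical reader with threshold $\eta=\sqrt\Gamma$. Whenever no pair is ready and some record is unopened, perform a \emph{forced step}: find the first unopened record $i$ that Node 2 requests, append $(i,S_i)$ and then $Y_i$, and resume step 2. The pair $(i,S_i)$ is a function of $S^n$ and the transcript, so Lemma~\ref{l:can}(a) still holds. As in Lemma~\ref{l:can}(b), the setting used by Node 2 at a forced step is wrong with conditional probability greater than $\eta$. The expected number of forced steps is thus at most $n\Gamma/\eta=n\eta$.

Each read of Node 2 occupies one of $Pn$ slots, given by its pass and its index. Let $\Delta$ be the set of slots of the forced steps. It determines their indices in the correct order, and
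\[
H(\Delta)\le Pn\,h(\eta/P)\le n\eta\log(eP/\eta).
\]
For each record $i$, list the states in the order in which they were asked, followed by the other states in a fixed order. Let $\rho_i$ be the position of $S_i$ in this list. Given $(X^n,\Delta,\rho^n)$, one can replay the reader and recover $S^n$. With $g=\frac1n\sum_i\Pr[\rho_i=1]$, data processing and convexity give
\[
n\log m=H(S^n|X^n)\le H(\Delta)+\sum_iH(\rho_i)\le H(\Delta)+n\log m-n\,d(g\|1/m).
\]
This is the second inequality of the proposition.

Let $F_i$ be the transcript just before $Y_i=X_i$ is appended. By the chain rule and Lemma~\ref{l:can}(a), $H(X^n|M_1)=\sum_iH(X_i|F_i)$. Define a list $L_i$ from $F_i$ as follows. If record $i$ is opened by a forced step, $L_i$ contains all $q^2$ polynomials. Otherwise it contains those that agree with the settings in (\ref{eq:ready}) for the first two questions about $i$, or for the first if there is only one. Its size is then $q$ if $\rho_i=1$, and $1$ otherwise. Since $\Pr[X_i\notin L_i]\le2\eta$, Fano's inequality for lists gives
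\[
H(X_i|F_i)\le\E[\log|L_i|]+h(2\eta)+4\eta\log q .
\]
Finally, $\frac1n\sum_i\E[\log|L_i|]\le(g+2\eta)\log q$ and $nR_1\ge2n\log q-H(X^n|M_1)$. Together these give the first inequality.

\begin{thebibliography}{99}
\bibitem{PW} H. Permuter and T. Weissman, ``Source coding with a side information `vending machine','' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 7, 2011.
\bibitem{AS} B. Ahmadi and O. Simeone, ``Two-way communication with adaptive data acquisition,'' arXiv:1209.5978, 2012.
\bibitem{CM} C. Choudhuri and U. Mitra, ``How useful is adaptive action?'' in \emph{Proc. IEEE Globecom}, 2012.
\bibitem{CAW} Y.-K. Chia, H. Asnani, and T. Weissman, ``Multi-terminal source coding with action dependent side information,'' arXiv:1110.6916, 2011.
\bibitem{Sim} O. Simeone, ``Source coding with in-block memory and causally controllable side information,'' arXiv:1301.0926, 2013.
\bibitem{Kaspi} A. H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
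\bibitem{OR} A. Orlitsky and J. R. Roche, ``Coding for computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 3, 2001.
\bibitem{MI} N. Ma and P. Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' arXiv:0908.3512, 2009.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, 1973.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{Shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol. 2, no. 3, 1956.
\bibitem{BE} M. Bakshi and M. Effros, ``On zero-error source coding with feedback,'' arXiv:1001.2547, 2010.
\bibitem{WM} T. Weissman and N. Merhav, ``On competitive prediction and its relation to rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 12, 2003.
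\bibitem{VP} R. Venkataramanan and S. S. Pradhan, ``Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 6, 2007.
\bibitem{Shor} P. W. Shor, ``The adaptive classical capacity of a quantum channel, or information capacities of three symmetric pure states in three dimensions,'' arXiv:quant-ph/0206058, 2002.
\bibitem{Di} C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, ``Finite-length analysis of low-density parity-check codes on the binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 6, 2002.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, 1976.
\end{thebibliography}

\end{document}
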